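\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\nE}[1]{\|#1\|_{\mathbb{E}}}

\title{On the exact convergence rate of the multi-step extended maximum residual Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-step extended maximum residual Kaczmarz method of Xiao, Yin and Zheng takes $\omega$ random column steps before each greedy row step. For every matrix, its worst-case mean-square convergence factor is shown to be exactly $\max\{\rho^2,\lambda^\omega\}$, where $\rho^2$ and $\lambda$ are the factors of the row and column iterations run separately. This identifies the optimal $\omega$. Two explicit error bounds are also proved. The first at least doubles the known decay exponent and replaces a constant depending on the number and scaling of the rows by an absolute one. The second shows that, for fixed row directions, $(1-\rho)^{-1}$ is at most polylogarithmic in the ratio of the row norms, where earlier estimates are quadratic even for consistent systems. An asymptotic formula for graded matrices shows that the power of the logarithm is optimal.

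\medskip
\noindent{\bf Keywords.} Inconsistent systems, Extended Kaczmarz method, Maximum residual, Exact convergence rate, Row scaling.
\end{abstract}

\section{Introduction}\label{sec1}
Let $A\in\mathbb{R}^{m\times n}$ have rank $r$ and let $b\in\mathbb{R}^m$. We seek the minimum-norm least squares solution $x_*=A^\dagger b$ of the possibly inconsistent system
\begin{equation}\label{eqsys}
Ax=b.
\end{equation}
The Kaczmarz method \cite{K37} and its randomized version \cite{SV09} project onto one equation at a time, and they require consistency. Zouzias and Freris \cite{ZF13} removed this requirement with a second sequence $z_k$, which is driven by random column projections towards the component of $b$ orthogonal to the range of $A$. Du \cite{D19} obtained a tight bound for this randomized extended method. Variants with cyclic columns and with several inner steps are studied in \cite{BW19,BW23}.

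Greedy rules for extended methods go back to Petra and Popa \cite{PP16,P18}. Xiao, Yin and Zheng \cite{XYZ23} combined the maximum residual rule with $\omega$ random column steps per iteration, which gives the multi-step extended maximum residual Kaczmarz (MEMRK) method. Their experiments show a large gain from taking $\omega>1$. However, the decay rate of their error bound does not depend on $\omega$. Moreover, the bound has the exponent $k/2$ after $k$ iterations, and its constant grows at least like $mR^2$, where $R$ is the ratio of the largest to the smallest row norm. The later bounds of Zhang, Xiao and Li \cite[Theorems 2.2 and 2.4]{ZXL25} for other greedy extended methods also contain the exponent $\lfloor k/2\rfloor$ and the reciprocal of the smallest squared row norm. For consistent systems, Nutini et al.\ \cite{N16} proved a sharper one-step bound for the maximum residual rule, and a multi-step bound that exploits orthogonal rows. Both can still require order $R^2$ steps to halve the error.

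This paper proves the following results for the MEMRK method, without changing the algorithm.
\begin{itemize}
\item An explicit bound holds with the full exponent $k$, with the one-step factor of \cite{N16}, and with an absolute constant in place of $mR^2$ (Theorem \ref{thmexplicit}).
\item For every $A$ and $\omega$, the worst-case mean-square convergence factor equals $\max\{\rho^2,\lambda^\omega\}$, with $\rho$ and $\lambda$ defined in Section \ref{sec2} (Theorem \ref{thmexact}). Hence no further improvement of the rate is possible for any matrix. The formula also characterizes the asymptotically best $\omega$, a choice left open in \cite{XYZ23}.
\item For fixed row directions and $r\ge2$, one has $(1-\rho)^{-1}=O((\ln R)^{r-2})$ as $R\to\infty$, with explicit constants (Theorem \ref{thmlayers} and Corollary \ref{corlog}). The power $r-2$ is attained, and the leading constant is found for graded matrices (Theorem \ref{thmgraded}). These results go beyond \cite{N16} also in the consistent case.
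\end{itemize}
The closest precedent for the last item is the work of G\"unt\"urk and Thao \cite{GT19}. They showed that, along an arbitrary sequence of projections onto finitely many subspaces in regular position, the number of displacements above a threshold is polylogarithmic in the threshold. That kind of count already leads to a polylogarithmic bound for consistent systems, with a power depending on the number of rows. The idea of counting large displacements is taken from there. The greedy rule is used here to obtain the optimal power, constants governed by a single basis of rows, and an estimate that is stable under the errors in $z_k$.

Section \ref{sec2} recalls the method and develops its convergence theory. Section \ref{sec3} examines the sharpness of the bounds on examples, and Section \ref{sec4} concludes.

\section{Convergence of the multi-step extended maximum residual Kaczmarz method}\label{sec2}
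We begin with the method and the known results, continue with several lemmas, and then prove the convergence theorems.

Throughout, $A$ has no zero row or column, $A^{(i)}$ is its $i$th row, and $A_{(j)}$ is its $j$th column. Its smallest nonzero singular value is $\sigma$, and $\kappa=\|A\|_2/\sigma$. The projections of $b$ onto the range $\Rg(A)$ and its orthogonal complement are $b_{\Rg(A)}$ and $b_{\Rg(A)^\perp}$. We write $\|\cdot\|$ for the Euclidean norm and $\nE{X}=(\E\|X\|^2)^{1/2}$, and use the convention $0^0=1$. Put
\[
V=\Rg(A^T),\qquad d_i=\|A^{(i)}\|,\qquad a_i=(A^{(i)})^T/d_i,\qquad Q_i=I-a_ia_i^T,
\]
\[
R=\frac{\max_i d_i}{\min_i d_i},\qquad \gamma=m\max_i d_i^2,\qquad
\alpha=1-\frac{\sigma^2}{\|A\|_F^2},\qquad
B=\frac{\|b_{\Rg(A)}\|}{\sigma}\le\kappa\|x_*\|.
\]

\begin{algorithm}[!htbp]
\caption{The MEMRK method of \cite{XYZ23}}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, an integer $\omega\ge1$, $x_0\in V$ and $z_0=b$
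\For{$k=0,1,2,\ldots$}
\State Set $z=z_k$
\For{$t=1,\ldots,\omega$}
\State Draw $j$ independently with probability $\|A_{(j)}\|^2/\|A\|_F^2$
\State Replace $z$ by $C_jz$, where $C_j=I-A_{(j)}A_{(j)}^T/\|A_{(j)}\|^2$
\EndFor
\State Set $z_{k+1}=z$
\State Choose $i_k$ maximizing $|b^{(i)}-z_{k+1}^{(i)}-A^{(i)}x_k|$
\State Set $x_{k+1}=x_k+d_{i_k}^{-1}\bigl(b^{(i_k)}-z_{k+1}^{(i_k)}-A^{(i_k)}x_k\bigr)a_{i_k}$
\EndFor
\end{algorithmic}
\end{algorithm}

For given input, ties may be broken by any rule that depends only on $k$ and the columns drawn so far. If $x_0\notin V$, its component orthogonal to $V$ never changes and does not affect the rest of the iteration. The main theorem of \cite{XYZ23} reads as follows.

\begin{theorem}[{\cite[Theorem 2.2]{XYZ23}}]\label{thmold}
Let $0<\alpha_1<1$ and $\beta_1=\alpha_1/(1-\alpha_1)$. Then
\[
\E\|x_k-x_*\|^2\le\nu^k\|x_0-x_*\|^2+
\bigl(\nu^{k-\lfloor k/2\rfloor}+\alpha^{\omega\lfloor k/2\rfloor}\bigr)
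\frac{\mu\gamma}{\alpha_1^2}\,\kappa^2\|x_*\|^2,
\]
where $\nu=1-\alpha_1^2\sigma^2/\gamma$ and $\mu=(1+\beta_1)/\min_i d_i^2+\alpha_1\beta_1/\gamma$.
\end{theorem}

The expectation, omitted in \cite{XYZ23}, has been restored, and $\beta_1$ is taken from the relation $\beta_1-\alpha_1=\alpha_1\beta_1$ given there. The theorem is quoted only for comparison. Since $\gamma\ge\|A\|_F^2$, we have $\nu>\alpha$. The bound therefore decays with the factor $\sqrt\nu$ for every $\omega$, and its constant satisfies $\mu\gamma/\alpha_1^2\ge\frac{27}{4}mR^2$.

We first describe the row iteration on its own. An index $i$ is \emph{maximal at} $y\in V$ if $|A^{(i)}y|=\|Ay\|_\infty$. For $\varepsilon\ge0$, an \emph{$\varepsilon$-orbit} is a sequence $y_{l+1}=Q_{i_l}y_l$ in $V$ such that each $i_l$ is maximal at some $u_l\in V$ with $\|u_l-y_l\|\le\varepsilon$. Its length is its number of steps, and $\|y_l\|$ is nonincreasing along it. A $0$-orbit is called a \emph{greedy orbit}. Greedy orbits are the error sequences of the maximum residual Kaczmarz method on consistent systems. Define
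\begin{equation}\label{eqrho}
\rho_s=\sup\{\|y_s\|:\ (y_l)\text{ is a greedy orbit},\ \|y_0\|=1\},\qquad
\rho=\lim_{s\to\infty}\rho_s^{1/s}=\inf_{s\ge1}\rho_s^{1/s}.
\end{equation}
The limit exists and equals the infimum because $\rho_{s+t}\le\rho_s\rho_t$. Following \cite{N16}, let
\[
\sigma_\infty(A)=\min\{\|Ay\|_\infty:\ y\in\Rg(A^T),\ \|y\|=1\},\qquad
\theta=\frac{\sigma_\infty(A)}{\max_i d_i}.
\]
Then $\sigma^2/\gamma\le\theta^2\le1$. If $i$ is maximal at $y\in V$, then
\begin{equation}\label{eqonestep}
|a_i^Ty|\ge\theta\|y\|,\qquad \|Q_iy\|^2\le(1-\theta^2)\|y\|^2.
\end{equation}
This is the one-step bound of \cite{N16}, and it gives $\rho^2\le1-\theta^2$.

For the column iteration, let $w_t\in\Rg(A)$ be the value of $z-b_{\Rg(A)^\perp}$ after $t$ column steps in total. Thus $w_0=b_{\Rg(A)}$, each step replaces $w_t$ by $C_jw_t$, and $z_k=b_{\Rg(A)^\perp}+w_{k\omega}$. Let $\lambda$ be the spectral radius of the map
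\[
\mathcal T(X)=\sum_{j=1}^n\frac{\|A_{(j)}\|^2}{\|A\|_F^2}\,C_jXC_j
\]
on the symmetric operators on $\Rg(A)$. The next lemma collects known facts \cite{SV09,ZF13,AWL14}; the exact mean-square analysis is due to Agaskar, Wang and Lu \cite{AWL14}. A proof is included for completeness.

\begin{lemma}\label{lemcol}
For all $t\ge0$,
\[
\E\|w_t\|^2\le\min\{\alpha^t,\sqrt r\,\lambda^t\}\,\|w_0\|^2.
\]
For almost every $b$ there is $c>0$ such that $\E\|w_t\|^2\ge c\lambda^t$ for all $t$. Moreover, $\alpha^2\le\lambda\le\alpha$.
\end{lemma}

\begin{proof}
By the Pythagorean theorem and $w_t\in\Rg(A)$,
\begin{equation}\label{eqenergy}
\E\|w_t\|^2-\E\|w_{t+1}\|^2=\E\|w_{t+1}-w_t\|^2
=\frac{\E\|A^Tw_t\|^2}{\|A\|_F^2}\ge(1-\alpha)\E\|w_t\|^2,
\end{equation}
which gives the factor $\alpha^t$. Repeated conditioning gives $\E\,w_t^TXw_t=w_0^T\mathcal T^t(X)w_0$. In the trace inner product, $\mathcal T$ is an average of orthogonal projections, so it is self-adjoint and positive semidefinite. Hence $\|\mathcal T^t(I)\|_F\le\sqrt r\,\lambda^t$, which gives the second upper bound.

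There is also a symmetric $X$ with $\|X\|_2=1$ and $\mathcal T(X)=\lambda X$. Then $\E\|w_t\|^2\ge\lambda^t|w_0^TXw_0|$, and $w_0^TXw_0\ne0$ for almost every $b$. In particular $\lambda\le\alpha$. Finally, $\E w_t=(I-AA^T/\|A\|_F^2)^tw_0$. If $w_0$ is a unit left singular vector for $\sigma$, then $\E\|w_t\|^2\ge\|\E w_t\|^2=\alpha^{2t}$, so $\lambda\ge\alpha^2$.
\end{proof}

The two iterations are linked through
\[
e_k=x_k-x_*\in V,\qquad v_k=-A^\dagger w_{k\omega}\in V.
\]
As in \cite{D19}, we view the row step as a Kaczmarz step for the consistent system $Ax=b-z_{k+1}$. Its solution in $V$ is $x_*+v_{k+1}$, and relative to this point the step is exactly greedy.

\begin{lemma}\label{lemframe}
For every realization of Algorithm \ref{alg}, the index $i_k$ is maximal at $e_k-v_{k+1}$, and
\begin{equation}\label{eqframe}
e_{k+1}-v_{k+1}=Q_{i_k}(e_k-v_{k+1}).
\end{equation}
Suppose further that $s\ge1$ and $c,H\ge0$ are such that, for every $\varepsilon\ge0$, all $\varepsilon$-orbits of length $s$ satisfy $\|y_s\|\le c\|y_0\|+H\varepsilon$. Then
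\begin{equation}\label{eqpath}
\|e_k\|\le c^{\lfloor k/s\rfloor}\|e_0\|+(H+1)\sum_{l=1}^k c^{\lfloor(k-l)/s\rfloor}\|v_l\|.
\end{equation}
\end{lemma}

\begin{proof}
The first assertion follows from $b-z_{k+1}-Ax_k=-A(e_k-v_{k+1})$. Fix $h\ge0$ and put $y_0=e_h$, $y_{l+1}=Q_{i_{h+l}}y_l$. By \eqref{eqframe},
\[
e_{h+l+1}-y_{l+1}=Q_{i_{h+l}}(e_{h+l}-y_l)+(I-Q_{i_{h+l}})v_{h+l+1}.
\]
Consequently $\|e_{h+l}-y_l\|\le\sum_{j=1}^l\|v_{h+j}\|$. With $\varepsilon=\sum_{j=1}^s\|v_{h+j}\|$, the points $u_l=e_{h+l}-v_{h+l+1}$ show that $y_0,\ldots,y_s$ is an $\varepsilon$-orbit. Therefore
\[
\|e_{h+s}\|\le c\|e_h\|+(H+1)\sum_{j=1}^s\|v_{h+j}\|.
\]
Let $k'=k-s\lfloor k/s\rfloor$. Apply this inequality with $h=k',k'+s,\ldots,k-s$, and use $\|e_{k'}\|\le\|e_0\|+\sum_{l=1}^{k'}\|v_l\|$, which follows from \eqref{eqframe}. The result is \eqref{eqpath}.
\end{proof}

The greedy step is discontinuous, so an arbitrarily small perturbation can change all later indices. The next lemma shows that the perturbed indices are nevertheless exactly greedy for a nearby starting point. It uses Hoffman's bound \cite{H52}: for every linear map $L:V\to\mathbb R^N$ there is a constant $H_L$ such that each $y\in V$ lies within distance $H_L\max_i\max\{(Ly)_i,0\}$ of the cone $\{u\in V:Lu\le0\}$.

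\begin{lemma}\label{lemshadow}
For every $s\ge1$ there is $H_s$, depending only on $A$ and $s$, such that all $\varepsilon$-orbits of length $s$ satisfy $\|y_s\|\le\rho_s\|y_0\|+H_s\varepsilon$.
\end{lemma}

\begin{proof}
Let $M_0=I$ and $M_{l+1}=Q_{i_l}M_l$, so that $y_l=M_ly_0$. Choose signs $\delta_l\in\{-1,1\}$ with $\delta_lA^{(i_l)}u_l=\|Au_l\|_\infty$. Let $K$ be the cone of all $y\in V$ such that
\[
\pm A^{(i)}M_ly-\delta_lA^{(i_l)}M_ly\le0\qquad(1\le i\le m,\ 0\le l<s).
\]
For $y\in K$, the sequence $M_0y,\ldots,M_sy$ is a greedy orbit. Since $\|u_l-y_l\|\le\varepsilon$, the point $y_0$ violates each inequality by at most $2\varepsilon\max_i d_i$. Hoffman's bound provides $y\in K$ with $\|y-y_0\|\le H\varepsilon$. There are finitely many choices of indices and signs, so $H$ can be chosen to depend only on $A$ and $s$. Thus
\[
\|y_s\|\le\|M_sy\|+H\varepsilon\le\rho_s\|y\|+H\varepsilon\le\rho_s\|y_0\|+2H\varepsilon.\qedhere
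\]
\end{proof}

The last lemma adapts a standard compactness argument from the theory of the joint spectral radius \cite{J09}.

\begin{lemma}\label{lemextremal}
There is an infinite greedy orbit with $\|y_0\|=1$ and $\|y_k\|\ge\rho^k$ for all $k$.
\end{lemma}

\begin{proof}
Assume $\rho>0$, as otherwise there is nothing to prove. Maximality is a closed condition, so the greedy orbits of length $N$ with $\|y_0\|=1$ form a compact set. Let $\tau\le1$ be the maximum of $\min_{1\le k\le N}\|y_k\|^{1/k}$ on this set. By homogeneity, any greedy orbit of length $s>N$ can be cut into consecutive pieces, leaving fewer than $N$ final steps, so that a piece of length $k\le N$ multiplies the norm by at most $\tau^k$. Hence $\rho_s\le\tau^{s-N}$, and $\rho\le\tau$.

Thus, for every $N$, some greedy orbit satisfies $\|y_0\|=1$ and $\|y_k\|\ge\rho^k$ for $k\le N$. Pass to a diagonal subsequence along which the starting points converge and each index $i_k$ is eventually constant. The limit is the required orbit.
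\end{proof}

The first theorem is a direct replacement for Theorem \ref{thmold}.

\begin{theorem}\label{thmexplicit}
Let $q=\sqrt{1-\theta^2}$, $\beta=\alpha^{\omega/2}$ and $\zeta=\max\{q,\beta\}$. For every $k\ge1$, the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{eqexplicit}
\nE{x_k-x_*}\le q^k\|x_0-x_*\|+4\beta\bigl(1+(k-1)(1-\zeta)\bigr)\zeta^{k-1}B.
\end{equation}
\end{theorem}

\begin{proof}
Put $W_t=\E\|w_t\|^2/\sigma^2$, $g_t=W_t-W_{t+1}$ and $\Delta_t=-A^\dagger(w_{t+1}-w_t)$. The conditional mean of $\Delta_t$ given the first $t$ columns is $\bar\Delta_t=A^Tw_t/\|A\|_F^2$. From \eqref{eqenergy},
\[
\nE{\Delta_t}^2\le g_t,\qquad \nE{\bar\Delta_t}^2=(1-\alpha)g_t,\qquad g_t\ge(1-\alpha)W_t.
\]
If $W_t>0$, the last two relations give $\nE{\bar\Delta_t}\le g_t/\sqrt{W_t}$. Hence, also when $W_t=0$,
\[
\nE{\bar\Delta_t}\le2\bigl(\sqrt{W_t}-\sqrt{W_{t+1}}\bigr).
\]
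If the random vector $X$ is determined by the first $t$ columns, then
\[
\nE{X-\Delta_t}^2=\nE{X-\bar\Delta_t}^2+\nE{\Delta_t-\bar\Delta_t}^2
\le\bigl(\nE{X}+\nE{\bar\Delta_t}\bigr)^2+g_t.
\]
Therefore, for numbers $U,Z\ge0$, the bound $\nE{X}\le U+\sqrt Z$ implies
\begin{equation}\label{eqinner}
\nE{X-\Delta_t}\le U+2\bigl(\sqrt{W_t}-\sqrt{W_{t+1}}\bigr)+\sqrt{Z+g_t}.
\end{equation}

Let $\psi_k=\sqrt{W_{k\omega}}$. This sequence is nonincreasing, and $\nE{v_k}\le\psi_k\le\beta^kB$ by Lemma \ref{lemcol}. By \eqref{eqonestep} and \eqref{eqframe}, we have $\nE{e_1-v_1}\le q(\|e_0\|+\psi_1)$ and
\[
\|e_{k+1}-v_{k+1}\|\le q\Bigl\|e_k-v_k-\sum_{t=k\omega}^{(k+1)\omega-1}\Delta_t\Bigr\|.
\]
The vector $e_k-v_k$ is determined by the first $k\omega$ columns. Applying \eqref{eqinner} at each column step, we obtain by induction
\begin{equation}\label{eqlag}
\begin{aligned}
\nE{e_k-v_k}\le{}&q^k\|e_0\|+q^k\psi_1+2\sum_{l=1}^{k-1}q^{k-l}(\psi_l-\psi_{l+1})\\
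&+\Bigl(\sum_{l=1}^{k-1}q^{2(k-l)}(\psi_l^2-\psi_{l+1}^2)\Bigr)^{1/2}.
\end{aligned}
\end{equation}

To estimate the sums, take independent auxiliary variables $J,J'$ on $\{1,\ldots,k\}$ with $\Pr(J\le l)=\Pr(J'\le l)=q^{k-l}$. Summation by parts gives
\[
S:=\E\psi_J=\psi_k+\sum_{l=1}^{k-1}q^{k-l}(\psi_l-\psi_{l+1})
\]
and
\[
\sum_{l=1}^{k-1}q^{2(k-l)}(\psi_l^2-\psi_{l+1}^2)\le\E\psi_{\max\{J,J'\}}^2\le\E\psi_J\psi_{J'}=S^2.
\]
Also $q^k\psi_1\le\Pr(J=1)\psi_1\le S$. Adding $\nE{v_k}\le\psi_k$ to \eqref{eqlag} therefore yields
\[
\nE{e_k}\le q^k\|e_0\|+4S\le q^k\|e_0\|+4B\,\E\beta^J.
\]
Finally,
\[
\E\beta^J=q^{k-1}\beta+(1-q)\sum_{l=2}^kq^{k-l}\beta^l
=\beta^k+(1-\beta)\sum_{l=1}^{k-1}q^{k-l}\beta^l,
\]
and $q^{k-l}\beta^l\le\beta\zeta^{k-1}$ for $1\le l\le k$. The first expression gives \eqref{eqexplicit} if $q\ge\beta$, and the second gives it if $q<\beta$.
\end{proof}

The square of the bound \eqref{eqexplicit} decays with the factor $\zeta^2=\max\{1-\theta^2,\alpha^\omega\}<\nu$, compared with $\sqrt\nu$ in Theorem \ref{thmold}. The factor $mR^2$ has disappeared. As $\omega\to\infty$, the bound becomes the one-step bound of \cite{N16} for consistent systems. Both $1-\theta^2$ and $\alpha$ may still be pessimistic, and the next theorem removes the remaining loss in the rate.

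\begin{theorem}\label{thmexact}
For every $A$ and every $\omega\ge1$,
\begin{equation}\label{eqexact}
\max\ \limsup_{k\to\infty}\bigl(\E\|x_k-x_*\|^2\bigr)^{1/k}=\Lambda_\omega:=\max\{\rho^2,\lambda^\omega\},
\end{equation}
where the first maximum is over $b\in\mathbb R^m$, $x_0\in V$ and the tie-breaking rules. More precisely:
\begin{enumerate}
\item[(i)] For every $\tau>\Lambda_\omega$ there is $C=C(A,\omega,\tau)$ such that, for all $b$, $x_0$, $k$ and tie-breaking rules,
\[
\E\|x_k-x_*\|^2\le C\tau^k\bigl(\|x_0-x_*\|^2+\|x_*\|^2\bigr).
\]
\item[(ii)] For almost every $b$, the upper limit in \eqref{eqexact} is at least $\lambda^\omega$ for every $x_0$ and every tie-breaking rule.
\item[(iii)] If $A^Tb=0$, then some unit vector $x_0\in V$ and some tie-breaking rule give $\|x_k-x_*\|\ge\rho^k$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\phi>0$ with $\Lambda_\omega<\phi^2<\min\{\tau,1\}$, and then $s$ with $\rho_s\le\phi^s$. Lemmas \ref{lemframe} and \ref{lemshadow} give
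\begin{equation}\label{eqiss}
\|e_k\|\le\phi^{-s}\Bigl(\phi^k\|e_0\|+(H_s+1)\sum_{l=1}^k\phi^{k-l}\|v_l\|\Bigr).
\end{equation}
By Lemma \ref{lemcol}, $\nE{v_l}\le r^{1/4}\phi^lB$. Minkowski's inequality now yields
\[
\nE{e_k}\le\phi^{k-s}\bigl(\|e_0\|+(H_s+1)r^{1/4}k\kappa\|x_*\|\bigr).
\]
Since $k\phi^k=O(\tau^{k/2})$, assertion (i) follows.

(ii) By \eqref{eqonestep} and \eqref{eqframe},
\[
\theta\|e_k-v_{k+1}\|\le|a_{i_k}^T(e_k-v_{k+1})|=\|e_{k+1}-e_k\|.
\]
Hence
\[
\|w_{(k+1)\omega}\|\le\|A\|_2\|v_{k+1}\|\le\frac{2\|A\|_2}{\theta}\bigl(\|e_k\|+\|e_{k+1}\|\bigr).
\]
Square, take expectations, and apply the lower bound in Lemma \ref{lemcol}.

(iii) Here $x_*=0$ and all $v_k$ vanish. Start at the initial point of the orbit in Lemma \ref{lemextremal} and break ties according to its indices.

Together, (i)--(iii) prove \eqref{eqexact}.
\end{proof}

If $r<m$, both lower bounds are realized by inconsistent systems. The theorem also shows how many inner steps are useful.

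\begin{corollary}\label{coromega}
Let $\rho>0$, and suppose that a column step costs $1$ and a row step, including the search for $i_k$, costs $c>0$. Put $\omega_*=2\ln\rho/\ln\lambda$. Whatever the value of $c$, the worst-case decay exponent per unit cost, $-\ln\Lambda_\omega/(c+\omega)$, is maximized over positive integers at $\lfloor\omega_*\rfloor$ or $\lceil\omega_*\rceil$. Moreover,
\[
\frac{\ln\rho}{\ln\alpha}\le\omega_*\le\frac{2\ln\rho}{\ln\alpha}.
\]
\end{corollary}

\begin{proof}
Since $\rho>0$, the rank is at least two, so $\lambda\ge\alpha^2>0$. The exponent per unit cost equals $|\ln\lambda|\min\{\omega,\omega_*\}/(c+\omega)$, which increases up to $\omega_*$ and decreases afterwards. The last inequalities follow from $\alpha^2\le\lambda\le\alpha$.
\end{proof}

We next bound $\rho$ for unevenly scaled rows. The one-step analysis is weak in this case because a row of large norm can be selected although it makes little progress. We show that such selections cannot continue for long.

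Partition the row indices in any way into nonempty layers $I_1,\ldots,I_p$. Let $A_j$ be the submatrix formed by the rows in $I_1\cup\cdots\cup I_j$, and set
\[
\theta_j=\min\Bigl\{1,\frac{\sigma_\infty(A_j)}{\max_{i\in I_j}d_i}\Bigr\},\qquad
N_j=\frac{10}{\theta_j^2}\ln\frac4\theta\quad(j<p),\qquad N_p=\frac7{\theta_p^2}.
\]
If $A_1$ has rank one, put $N_1=2$ instead. The denominator in $\theta_j$ involves only the $j$th layer, so large norms in earlier layers do not make $\theta_j$ small.

\begin{theorem}\label{thmlayers}
For any such partition, let $T=\lfloor N_1\cdots N_p\rfloor$. Then $\rho\le2^{-1/T}$, and the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{eqlayers}
\nE{x_k-x_*}\le2^{-\lfloor k/T\rfloor}\|x_0-x_*\|
+\frac{5B}{\theta}\sum_{l=1}^k2^{-\lfloor(k-l)/T\rfloor}\alpha^{\omega l/2}.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to prove that every $\varepsilon$-orbit of length $T$ satisfies
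\begin{equation}\label{eqhalve}
\|y_T\|\le\max\{\|y_0\|/2,\ 4\varepsilon/\theta\}.
\end{equation}
Indeed, $\varepsilon=0$ then gives $\rho_T\le1/2$. Also, \eqref{eqpath} applies with $s=T$, $c=1/2$ and $H=4/\theta$, and \eqref{eqlayers} follows from Minkowski's inequality and $\nE{v_l}\le\alpha^{\omega l/2}B$.

Let $P_j$ be the orthogonal projector onto $\Rg(A_j^T)$. If $i\in I_j$ is maximal at $u\in V$, then
\[
d_i|a_i^Tu|\ge\|A_ju\|_\infty\ge\sigma_\infty(A_j)\|P_ju\|,
\]
so $|a_i^Tu|\ge\theta_j\|P_ju\|$. Apply this and \eqref{eqonestep} at $u_l$. For $i_l\in I_j$, the step length $t_l=|a_{i_l}^Ty_l|$ then satisfies
\[
t_l\ge\theta\|y_l\|-2\varepsilon,\qquad t_l\ge\theta_j\|P_jy_l\|-2\varepsilon.
\]
Suppose that \eqref{eqhalve} fails. Since $\|y_l\|\ge\|y_T\|$, the first inequality gives $t_l>\theta\|y_T\|/2>2\varepsilon$. Hence, for $0\le l<T$,
\begin{equation}\label{eqsteps}
t_l>\frac\theta4\|y_0\|,\qquad\text{and}\qquad t_l\ge\frac{\theta_j}2\|P_jy_l\|\quad\text{if }i_l\in I_j.
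\end{equation}

A \emph{$j$-run} is a set of consecutive steps whose indices all lie in $I_1\cup\cdots\cup I_j$. At each step of a $j$-run,
\[
\|P_jy_{l+1}\|^2=\|P_jy_l\|^2-t_l^2.
\]
Thus $\|P_jy_l\|$ does not increase during the run. By \eqref{eqsteps}, each step with index in $I_j$ multiplies it by at most $(1-\theta_j^2/4)^{1/2}\le\exp(-\theta_j^2/8)$.

Suppose that a $j$-run contains $M$ steps with index in $I_j$. We claim that $M+1\le N_j$, which is clear for $M=0$. If $j<p$ and $M\ge1$, the last of these steps satisfies
\[
\frac\theta4\|y_0\|<t_l\le\|P_jy_l\|\le\exp\bigl(-(M-1)\theta_j^2/8\bigr)\|y_0\|.
\]
Therefore $M+1<2+8\theta_j^{-2}\ln(4/\theta)\le10\theta_j^{-2}\ln(4/\theta)$. If $j=p$, then $P_p$ is the identity on $V$, and
\[
\|y_0\|/2<\|y_T\|\le\exp(-M\theta_p^2/8)\|y_0\|.
\]
Therefore $M+1<1+8\theta_p^{-2}\ln2\le7\theta_p^{-2}$. If $j=1$ and $A_1$ has rank one, the first step of the run annihilates $P_1y$. A second step would have length zero, contrary to \eqref{eqsteps}, so $M+1\le2$. This proves the claim.

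Let $L_j$ be the greatest length of a $j$-run, with $L_0=0$. The $M$ steps with index in $I_j$ split a $j$-run into $M+1$ possibly empty $(j-1)$-runs. Hence $L_j+1\le N_j(L_{j-1}+1)$. It follows that $T+1=L_p+1\le N_1\cdots N_p$, which contradicts the definition of $T$.
\end{proof}

Once $\omega$ is large enough that $\alpha^{\omega/2}\le2^{-1/T}$, the right side of \eqref{eqlayers} is at most $2^{1-k/T}(\|x_0-x_*\|+5kB/\theta)$. A natural choice of layers gives a bound for arbitrary row norms.

\begin{corollary}\label{corlog}
Let $r\ge2$ and order the rows so that $d_1\ge\cdots\ge d_m$. Call a row a pivot if it is not in the span of the preceding rows. Let $\chi>0$ be the smallest singular value of the $r\times n$ matrix of normalized pivot rows. Then Theorem \ref{thmlayers} holds with
\[
T\le\frac{14r}{\chi^2}\Bigl(\frac{10r}{\chi^2}\ln\frac{4\sqrt r\,R}{\chi}\Bigr)^{r-2}.
\]
In particular, for fixed row directions, $(1-\rho)^{-1}=O\bigl((\ln 2R)^{r-2}\bigr)$ uniformly over all row norms.
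\end{corollary}

\begin{proof}
Let $I_j$ consist of the $j$th pivot and the rows that follow it before the next pivot, if there is one. The first $j$ pivots span $\Rg(A_j^T)$, and each has norm at least $\max_{i\in I_j}d_i$. After normalization, they form a matrix whose smallest singular value is at least $\chi$. Since $\chi\le1$, it follows that $\theta_j\ge\chi/\sqrt r$. In the same way, $\theta\ge\chi/(\sqrt r\,R)$. Substitute these bounds and $N_1=2$ into the definition of $T$. For fixed directions, $\chi$ takes only finitely many values, and $(1-2^{-1/T})^{-1}\le2T$.
\end{proof}

\begin{remark}
The proof of \eqref{eqiss} uses only $\rho<\phi<1$ and $z_k\in b+\Rg(A)$, with $v_k=-A^\dagger(z_k-b_{\Rg(A)^\perp})$. Thus every such auxiliary sequence, including those produced by cyclic or greedy column rules, satisfies
\[
\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\max\Bigl\{\rho,\ \limsup_{k\to\infty}\|z_k-b_{\Rg(A)^\perp}\|^{1/k}\Bigr\}.
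\]
One may also divide the $i$th residual by $d_i$ before selecting $i_k$, which makes the row rule independent of scaling. Theorems \ref{thmexplicit} and \ref{thmexact} then hold with the same proofs, with $\rho$ and $\theta$ computed from the matrix with rows $a_i^T$.
\end{remark}

\section{Examples}\label{sec3}
The following three families are treated analytically. They show that the explicit bounds are sharp in their respective regimes, and measure the gain over \cite{XYZ23,N16}.

\begin{example}
Let $m\ge3$. Take the rows $(\sin\varphi,\cos\varphi)$ and $(\sin\varphi,-\cos\varphi)$, followed by $m-2$ copies of $(\sin2\varphi,0)$, where $\varphi>0$ is small.
\end{example}

Here $\gamma=m$ and $\sigma^2=2\sin^2\varphi+(m-2)\sin^22\varphi$. At $y_0=(\cos\varphi,-\sin\varphi)^T$, the second row is the only maximal one, and $y_1=\cos2\varphi\,(\cos\varphi,\sin\varphi)^T$. By symmetry, the first two rows alternate forever. Hence
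\[
1-\frac m{m-2}\,\frac{\sigma^2}{\gamma}\le\cos^22\varphi\le\rho^2\le1-\frac{\sigma^2}{\gamma}.
\]
Theorem \ref{thmexplicit} gives the factor $\max\{1-\sigma^2/\gamma,\alpha^\omega\}$ in the parameters of Theorem \ref{thmold}. This example shows that the coefficient $1$ of $\sigma^2/\gamma$ cannot be replaced by a larger absolute constant.

\begin{example}
Let $\bar A$ have unit rows. Obtain $A$ by multiplying the rows in a nonempty set $I_1$ by $R>1$, and suppose that these rows do not span $V$. Let $\bar A_1$ be the corresponding submatrix of $\bar A$.
\end{example}

A unit vector in $V$ orthogonal to the rows in $I_1$ shows that $\sigma_\infty(A)\le1$. The one-step factor $1-\theta^2$ is therefore at least $1-R^{-2}$. The multi-step factor of \cite[Section 9.1]{N16} is the largest geometric mean of the numbers $1-\sigma_\infty(A)^2/d_i^2$ over the star subgraphs, with at least two vertices, of the graph joining nonorthogonal rows. It too is at least $1-R^{-2}$ as soon as two rows in $I_1$ are not orthogonal.

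Let $I_2$ be the complement of $I_1$. Then $\theta_1=\sigma_\infty(\bar A_1)$, $\theta_2\ge\sigma_\infty(\bar A)$ and $\theta\ge\sigma_\infty(\bar A)/R$. Theorem \ref{thmlayers} gives
\[
T\le\frac{70}{\sigma_\infty(\bar A_1)^2\,\sigma_\infty(\bar A)^2}\,\ln\frac{4R}{\sigma_\infty(\bar A)}.
\]
Thus, for any rank, the guaranteed halving time of the row iteration drops from order $R^2$ to order $\ln R$.

\begin{example}\label{exgraded}
Fix unit vectors $a_1,\ldots,a_m$ spanning a space $V$ of dimension $r\ge2$, with $a_1,\ldots,a_r$ independent. Let $f_1,\ldots,f_r$ be the Gram--Schmidt orthonormalization of $a_1,\ldots,a_r$. Assume the generic condition
\[
c_{jl}:=a_j^Tf_l\ne0\qquad(1\le l\le j\le r).
\]
Let $A$ have rows $d_ia_i^T$ with $d_1\ge\cdots\ge d_m>0$, and put
\[
G_j=\frac{d_j}{d_{j+1}},\qquad G=\min_{1\le j\le\min\{r,m-1\}}G_j,\qquad
\eta_j=-\ln(1-c_{jj}^2)\in(0,\infty)\quad(2\le j\le r).
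\]
\end{example}

For these graded matrices, the rate can be computed asymptotically.

\begin{theorem}\label{thmgraded}
In Example \ref{exgraded}, as $G\to\infty$,
\begin{equation}\label{eqgraded}
-\ln\rho=(1+o(1))\,\frac{\eta_r}2\prod_{j=2}^{r-1}\frac{\eta_j}{\ln G_j}.
\end{equation}
Moreover, for every greedy orbit with $f_r^Ty_0\ne0$, all limit points of $-k^{-1}\ln\|y_k\|$ are given by the right side of \eqref{eqgraded}, however ties are broken.
\end{theorem}

\begin{proof}
Let $G$ be sufficiently large. All implied constants depend only on $a_1,\ldots,a_m$, all $o(1)$ terms are uniform over orbits, and $\asymp$ denotes equality up to positive constant factors. Write $\xi_l=f_l^Ty$ for the coordinates of $y\in V$. The relations $a_j^Ty=\sum_{l\le j}c_{jl}\xi_l$, $j\le r$, form an invertible triangular system. Hence
\begin{equation}\label{eqtri}
|\xi_j|=O\Bigl(\max_{l\le j}|a_l^Ty|\Bigr),\qquad d_j|\xi_j|=O(\|Ay\|_\infty)\qquad(j\le r).
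\end{equation}

\emph{A single step.} Let $i$ be maximal at $y\ne0$, and put $t=a_i^Ty\ne0$. For $l<i$ with $l\le r$, maximality gives $|a_l^Ty|\le|t|/G$. If $i>r$, then \eqref{eqtri} implies $\|y\|=O(\|y\|/G)$, which is impossible. Hence $i\le r$, $\xi_l=O(|t|/G)$ for $l<i$, and $t=c_{ii}\xi_i(1+O(1/G))$. In particular $\xi_i\ne0$ and $\|Ay\|_\infty\asymp d_i|\xi_i|$. By \eqref{eqtri},
\begin{equation}\label{eqselect}
d_l|\xi_l|=O(d_i|\xi_i|)\qquad(1\le l\le r).
\end{equation}
The coordinates of $Q_iy$ are $\xi_l'=\xi_l-c_{il}t$ for $l\le i$, and $\xi_l'=\xi_l$ for $l>i$. If $i=1$, then $\xi_1'=0$. If $i\ge2$, then
\begin{equation}\label{equpdate}
|\xi_i'|=\exp\bigl(-\eta_i+O(1/G)\bigr)|\xi_i|,\qquad |\xi_l'|\asymp|\xi_i|\quad(l\le i).
\end{equation}

\emph{Counting the steps.} Fix $1\le j<r$. In an infinite greedy orbit, consider a step with index $i>j$ taken from a nonzero point. Call the maximal block of immediately following steps with indices at most $j$ a \emph{$j$-stretch}. Let $D=d_{j+1}|\xi_{j+1}'|>0$. By \eqref{eqselect} and \eqref{equpdate}, at the start of the stretch
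\[
\max_{l>j}d_l|\xi_l'|\asymp D,\qquad d_j|\xi_j'|\asymp G_jD.
\]
During the stretch, the coordinates with $l>j$ stay fixed, so the orbit remains nonzero. The coordinate $\xi_j$ changes only at steps with index $j$. By \eqref{eqselect}, there are constants $c,C>0$ such that index $j$ can be selected only if $d_j|\xi_j|\ge cD$, and the stretch can end only if $d_j|\xi_j|\le CD$.

If $j=1$, the stretch cannot end before a step with index $1$, and that step makes $\xi_1=0$. So every $1$-stretch has exactly one step. If $j\ge2$, then after $M$ steps with index $j$,
\[
d_j|\xi_j|\asymp G_jD\exp\bigl(-M(\eta_j+O(1/G))\bigr).
\]
Hence a $j$-stretch contains finitely many steps with index $j$. If the stretch ends, their number is $M=(1+o(1))\ln G_j/\eta_j$. The stretch consists of these $M$ steps and $M+1$ stretches of order $j-1$. By induction on $j$, every $j$-stretch is finite, and its length $L$ satisfies
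\begin{equation}\label{eqstretch}
L+1=(1+o(1))K_j,\qquad K_j=2\prod_{l=2}^j\frac{\ln G_l}{\eta_l}.
\end{equation}

\emph{The rate.} Consider an infinite greedy orbit that never reaches zero, and let $h$ be the largest index it uses. Then $2\le h\le r$, because index $1$ cannot be used twice in succession. The coordinates with $l>h$ never change, and they vanish because $y_k\to0$ by \eqref{eqonestep}. Thus $\|y\|\asymp|\xi_h|$ just before every step with index $h$.

From the first such step on, the orbit alternates between a step with index $h$ and an $(h-1)$-stretch. By \eqref{equpdate}, \eqref{eqstretch} and the monotonicity of $\|y_k\|$, all limit points of $-k^{-1}\ln\|y_k\|$ equal $(1+o(1))\eta_h/K_{h-1}$. Since $K_j/K_{j-1}\to\infty$, they are at least $(1-o(1))\eta_r/K_{r-1}$.

If $f_r^Ty_0\ne0$, then $\xi_r$ never vanishes by \eqref{equpdate}. The orbit therefore never reaches zero and has $h=r$, which proves the second assertion. As $\|y_k\|\le\rho_k\|y_0\|$, it also gives $\rho>0$ and $-\ln\rho\le(1+o(1))\eta_r/K_{r-1}$. Finally, the orbit of Lemma \ref{lemextremal} never reaches zero and satisfies $-k^{-1}\ln\|y_k\|\le-\ln\rho$. Hence $-\ln\rho\ge(1-o(1))\eta_r/K_{r-1}$, and \eqref{eqgraded} follows.
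\end{proof}

Take $G_j=G$ for $j\le\min\{r,m-1\}$, and $G_j=1$ for any remaining $j$. Then $\ln R\asymp\ln G$, and \eqref{eqgraded} gives
\[
(1-\rho)^{-1}\asymp(\ln R)^{r-2}.
\]
The power in Corollary \ref{corlog} is therefore optimal for every generic set of row directions. On this family $\sigma_\infty(A)\le\|Af_r\|_\infty\le d_r$, and the first two rows are not orthogonal. Both factors of \cite{N16} are thus at least $1-G^{-2(r-2)}$. For $r\ge3$, they guarantee a halving of the error only after at least order $G^{2(r-2)}$ row steps, while the true order is $(\ln G)^{r-2}$.

\section{Conclusions}\label{sec4}
The worst-case mean-square convergence factor of the MEMRK method is $\max\{\rho^2,\lambda^\omega\}$ for every matrix. Its decay exponent grows linearly in $\omega$ up to $\omega_*=2\ln\rho/\ln\lambda$ and is constant afterwards. The number $\rho$ is defined by a limit, and no efficient way to compute it in general is claimed. It is bounded explicitly by \eqref{eqonestep} and Theorem \ref{thmlayers}, and evaluated asymptotically for graded matrices in Theorem \ref{thmgraded}. For fixed row directions, uneven scaling slows the row iteration by at most a polylogarithmic factor, of optimal power $r-2$. This gain concerns the greedy row steps, each of which requires a search of the residual; the total number of column steps remains governed by $\lambda$.

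\end{document}
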